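# Extremal Distributions for I.I.D. Sums: Unbounded Support and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the theory of Chebyshev and Markov, a worst-case bound under finitely many moment constraints is attained by a distribution with few atoms. In 1955 Hoeffding and Shrikhande proved a reduction of this kind for the tail of a sum of two i.i.d. variables, and Pandit and Meyn later proved one for the large-deviations exponent. This paper shows that there is no such reduction for general sample sizes. Consider the sharp bound

$$W_{N,n}(r,c)=\max\big\{\mathsf P_\pi\{X_1+\dots+X_N\ge Nr\}:\ \langle\pi,x^i\rangle=c_i,\ i=1,\dots,n\big\},$$

where the $X_j$ are i.i.d. on $[0,1]$ with law $\pi$. For each fixed $N\ge64$ and each fixed $n$ above an absolute constant, the number of atoms needed to attain the maximum is unbounded as $c$ varies. Moreover, the integers are definable from $W_{N,n}$ over the real field. Hence its first-order theory is undecidable, and it has no finite formula in terms of algebraic operations, exponentials and finite-dimensional optimization.

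With a single continuous constraint function, three summands suffice to force infinitely many atoms.

## 1 Introduction & Background

Let $X_1,\dots,X_N$ be i.i.d. on $[0,1]$ with law $\pi$, and let $S_N=N^{-1}\sum_jX_j$. Suppose that all we know about $\pi$ is that it belongs to a moment class

$$\mathbb P_c=\{\pi:\langle\pi,f_i\rangle=c_i,\ i=1,\dots,n\}.$$

The $f_i$ are continuous, and $f_i(x)=x^i$ unless stated otherwise. As in Pandit and Meyn [1], we always assume:

**(A1)** The vector $c$ is an interior point of the set of feasible moment vectors.

The best tail bound that follows from this information is

$$W_{N,n}(r,c):=\max_{\pi\in\mathbb P_c}\mathsf P_\pi\{S_N\ge r\}.\tag{1}$$

The maximum exists because $\mathbb P_c$ is weakly compact and the event is closed. We call a maximizer *extremal*.

For $N=1$, (1) is the linear program of Chebyshev and Markov [2]. For larger $N$, the inequalities of Hoeffding and Bennett and their generalization in [1] are upper estimates for it. The question addressed here is whether (1) itself can be reduced to a finite-dimensional problem.

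### 1.1 Finite reductions

Three closely related problems do have such a reduction.

**Theorem 1.1.** (Known Reductions)

(i) If the summands are independent and may have different laws in $\mathbb P_c$, the supremum of the tail probability is unchanged when each law is restricted to $n+1$ atoms [3].

(ii) If $N=2$, the supremum in (1) is unchanged when $\pi$ is restricted to $2n+2$ atoms [4].

(iii) For $c_1<r<1$, the smallest large-deviations rate of $\{S_N\ge r\}$ over $\mathbb P_c$ is attained by a law with at most $n+2$ atoms. The analogous statement holds for general continuous $f_i$ [1, Theorem 2.4]. □

Parts (ii) and (iii) treat the two ends of the range of sample sizes, and suggest that a bound on the number of atoms should hold in between. The case $N\ge3$ was left unresolved in [4], and later progress has mostly concerned a single mean constraint. Using Mattner's multiplier method [5], Meester [6] solved the case $N=2$, $n=1$, and conjectured that three atoms suffice for every $N$ when $n=1$. Chi, Sun and Wang [7] determine the sharp bound for non-negative summands with a given mean.

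Bellec and Fritz [8] study strict homogeneous inequalities such as $X_1+X_2+X_3<2X_4$, without moment constraints. There finite support can fail to be optimal, because ties can be broken on ever smaller scales. Their construction is the closest precedent for ours. Its mechanism does not apply to (1), where ties already count in favor of the event.

### 1.2 Main results

A set or function is *definable from* $W$ if it is described by a first-order formula involving real constants, $+$, $\cdot$, $<$, $W$, and quantifiers over real numbers. Limits, and infima over finitely many real variables, preserve definability. We regard $W_{N,n}$ as defined only where (A1) holds.

**Theorem 1.2.** (No Finite Reduction) There is an absolute constant $n_0$ such that the following hold for power moments on $[0,1]$, for every $N\ge64$ and $n\ge n_0$.

(i) There is a rational $r$ with this property: for every integer $k$ there is a vector $c$ satisfying (A1) for which every extremal distribution has more than $k$ points of support.

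(ii) The set $\mathbb Z$ is definable from $W_{N,n}$. Consequently, the first-order theory of $(\mathbb R,+,\cdot,<,W_{N,n})$ is undecidable, and $W_{N,n}$ is not definable in any o-minimal structure.

The real field with exponentiation and restricted analytic functions is o-minimal [9]. Part (ii) therefore excludes every finite formula built from arithmetic, $\exp$, $\log$, analytic functions on compact boxes, case distinctions and finite-dimensional optimization.

By contrast, the sharp bounds in Theorem 1.1 (i) and (ii) are semialgebraic, so their first-order theories are decidable. The worst-case Chernoff bound has a finite formula by Theorem 1.1 (iii).

Theorem 1.2 concerns exact values, and does not obstruct approximation. Cutting $\pi$ into $k$ quantile slices, and replacing each by $n+1$ atoms within its support having the same moments, changes the tail probability by at most $N/k$.

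For general continuous constraints, failure occurs at the first sample size not covered by [4].

**Theorem 1.3.** (Infinite Support for Three Summands) There are a continuous function $f_1$ on $[0,1]$ and a constant $c_1$ satisfying (A1) such that $\mathsf P_\pi\{S_3\ge2/5\}$ has a unique maximizer subject to $\langle\pi,f_1\rangle=c_1$. This maximizer has infinitely many atoms.

The optimizers constructed below repeat themselves on a geometric sequence of scales, much as chattering controls do [10]. The passage from two such sequences to the integers uses a theorem of Hieronymi [11]. Theorem 1.2 (ii) is similar in spirit to the undecidability theorem of Hatami and Norine for graph densities [12].

Section 2.1 introduces a class of auxiliary programs that can be simulated by power moments. Section 2.2 constructs one with a self-similar optimizer. The proofs are collected in Section 2.3, and Section 3 lists open questions.

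## 2 Simulation & Self-Similarity

In any dimension, $\mathcal H$ denotes the open half-space of vectors whose coordinates have negative sum.

### 2.1 Tail programs

A *tail program* is specified by:

- an odd integer $p\geq 1$;
- constants $\lambda_k>0$ and $\ell_k\in\mathbb R$ for $0\le k<R$, where $R\ge2$;
- for each non-empty multiset $J$ of at most 63 elements of $\{0,\dots,R-1\}$, a finitely supported non-negative measure $\gamma_J$ on $\mathbb R$.

Its objective is the following function of probability measures $\mu=(\mu_0,\dots,\mu_{R-1})$ on $\mathbb R$:

$$\Lambda(\mu)=\sum_k\lambda_k\langle\mu_k,y^p\rangle+\sum_J\Big(\gamma_J\otimes\bigotimes_{k\in J}\mu_k\Big)(\mathcal H).\tag{2}$$

We call $\mu$ *feasible* if $\mu_k[\ell_k,\infty)=1$ for each $k$.

**Theorem 2.1.** (Simulation by Power Moments) Suppose that a tail program has a unique feasible minimizer $\mu^*$, that each $\mu_k^*$ has support in $(-3,3)$, and that $\mu_1^*$ has infinitely many atoms. Then there is $n_0$ such that, for all $N\ge64$ and $n\ge n_0$, the set of atoms of $\mu_1^*$ is definable from $W_{N,n}(r,\cdot)$ for some rational $r$.

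### 2.2 A self-similar optimizer

The construction depends on a large odd integer $p$ and an integer $m$ that is large given $p$. Let $\sigma=\sigma_m$ be the positive root of

$$\sigma^2\big[(60+\sigma+\sigma^{m+1})(57+\sigma)-1\big]=4.\tag{3}$$

Set

$$R=2m,\qquad \rho=\sigma^m,\qquad \alpha=60\sigma+(1+\rho)\sigma^2,\qquad \beta=\rho^{p/62},\qquad \epsilon=\beta^{63/R}.$$

Then

$$\tfrac1{30}<\sigma<\tfrac1{29},\qquad 2<\alpha<2.1,\qquad \epsilon^R=\beta^{63}=\beta\rho^p,\qquad \epsilon\le29^{-p/2}.\tag{4}$$

In particular, $5^p\epsilon\to0$ as $p\to\infty$, uniformly in $m$. For fixed $p$, both $\rho$ and $\beta$ tend to zero as $m\to\infty$.

For $j\in\mathbb Z$ put $z_{2j}=-\sigma^j$ and $z_{2j+1}=\alpha\sigma^j$, so that $z_{i+R}=\rho z_i$. Let $I_i$ be the following list of 61 indices:

- for even $i$, one copy of $i-3$ and 60 copies of $i-2$;
- for odd $i$, four copies of $i-5$ and 57 copies of $i-2$.

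The definitions of $\alpha$ and $\sigma$ give

$$\sum_{a\in I_{2j}}z_a=(1+\rho)\sigma^j,\qquad \sum_{a\in I_{2j+1}}z_a=-(\alpha-1)\sigma^j.\tag{5}$$

*Stage* $i$ has a family $\mathcal K_i$ of lists $K$ of length 63, with weights $w_K$:

| Stage | List $K$ | Weight $w_K$ |
|---|---|---|
| $i$ even | $(i,i,I_i)$ | $\kappa_0/2$ |
| $i$ odd | $(i,i,I_i)$ | $1/2$ |
| $i$ odd | $(i,i-1,I_i)$ | $\kappa_1$ |

Entries equal to $i$ are *own* entries, and the others are *inputs*.

For $0\le k<R$ let $\ell_k=\min(z_k,0)$ and $\lambda_k=\epsilon^k|z_k|^{-p}$. For $-5\le a<0$ write $\mu_a:=(1-\beta)\delta_{z_a}+\beta\mu_{a+R}$. Define

$$\Lambda(\mu)=\sum_{k=0}^{R-1}\lambda_k\langle\mu_k,y^p\rangle+\sum_{i=0}^{R-1}\epsilon^i\sum_{K\in\mathcal K_i}w_K\Big(\bigotimes_{a\in K}\mu_a\Big)(\mathcal H).\tag{6}$$

Expanding the factors with $a<0$ puts (6) in the form (2).

**Theorem 2.2.** (Self-Similar Optimizer) For all sufficiently large odd $p$ and all $m\ge m_0(p)$, there are weights $\kappa_0,\kappa_1>0$ such that the unique feasible minimizer of (6) is

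$$\mu_k^*=(1-\beta)\sum_{l\ge0}\beta^l\,\delta_{\rho^lz_k},\qquad 0\le k<R.$$

Informally, the cost $y^p$ pushes each measure to the left, against barriers formed by the atoms of earlier stages. The lists with two own entries supply a strictly convex penalty, which leaves a fraction $\beta$ of the mass near the origin. That remaining mass faces the same problem on the scale $\rho$.

### 2.3 Proofs of the main results

We start with Theorem 1.3, which shows the method in a simple setting. Through the proof of Theorem 2.2, $C$ denotes absolute constants.

#### Proof of Theorem 1.3

After an affine change of variable, the state space is $[-2,3]$ and the threshold is $0$. First consider laws on the compact set

$$E=\{0\}\cup\{3\cdot10^{-j},\,-2\cdot10^{-j}:j\ge0\}.$$

For a small $\beta>0$, put

$$u_j=\beta^{-j}\pi\{|x|\le3\cdot10^{-j}\},\qquad b_j=\beta^{-j}\pi\{-2\cdot10^{-j}\},\qquad T_j=\beta u_{j+1}.$$

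A triple whose largest scale is $10^{-j}$ has negative sum exactly when it does not contain $3\cdot10^{-j}$, or is a permutation of $10^{-j}(3,-2,-2)$. Hence $\mathsf P_\pi\{S_3<0\}=\sum_j\beta^{3j}\Phi(u_j,b_j,T_j)$, where

$$\Phi(u,b,T)=(b+T)^3-T^3+3(u-b-T)b^2=3ub^2-2b^3+3bT^2.$$

Let $\pi^*$ be the law with $(u_j,b_j,T_j)=(1,\frac18,\beta)$ for all $j$, and write $(s,v,t)=(u-1,b-\frac18,T-\beta)$. The remainder after the first-order Taylor expansion of $\Phi$ at this point is

$$(3u-2b-\tfrac12)v^2+3bt^2+\tfrac34sv+6\beta vt.$$

We claim that it is at least $\gamma(v^2+t^2)-Cs^2$ for an absolute $\gamma>0$ and all small $\beta$.

Suppose $|s|\le\frac18$. The coefficient of $v^2$ is at least $\frac38$, since $b\le u$. Also, either $b\ge\frac1{16}$, or $|v|\ge\frac1{16}\ge|t|/18$. The first two terms therefore dominate a fixed multiple of $v^2+t^2$, and the claim follows from the arithmetic-geometric mean inequality. If $|s|>\frac18$, the claim follows from $\Phi\ge0$ and $1+|v|+|t|\le C|s|$.

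The linear Taylor terms sum to $\langle\pi-\pi^*,f\rangle$, where

$$f(x)=\sum_j\beta^{2j}\Big[\Phi_u\mathbb I\{|x|\le3\cdot10^{-j}\}+\Phi_b\mathbb I\{x=-2\cdot10^{-j}\}+\Phi_T\mathbb I\{|x|\le3\cdot10^{-j-1}\}\Big].$$

The derivatives are evaluated at $(1,\frac18,\beta)$. The series converges uniformly, so $f$ is continuous on $E$. Since $s_0=0$ and $s_{j+1}=t_j/\beta$,

$$\mathsf P_\pi\{S_3<0\}-\mathsf P_{\pi^*}\{S_3<0\}\ge\langle\pi-\pi^*,f\rangle+\sum_j\beta^{3j}\big[\gamma v_j^2+(\gamma-C\beta)t_j^2\big].\tag{7}$$

For small $\beta$, the last sum is positive unless $\pi=\pi^*$.

For $x\in[-2,3]$, let $\bar x$ be the least $z\in E$ with $x\le z+|z|/100$. A negative sum of three points of $E$ with largest scale $10^{-j}$ is at most $-10^{-j}$. Thus $\sum\bar x_i<0$ implies $\sum x_i<0$.

The function $f(\bar x)$ is continuous at every point of $E$, and has at most one jump in each gap of $E$. It therefore has a continuous minorant $f_1$ that agrees with it exactly on $E$. Set $c_1=\langle\pi^*,f_1\rangle$. Applying (7) to the law of $\bar X_1$ shows that $\pi^*$ is the unique maximizer. Finally, (A1) holds because $f_1$ takes different values at the atoms $3$ and $-2$. □

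#### Decomposition into stages

We now turn to (6). Fix a feasible $\mu$ with $\Lambda(\mu)<\infty$.

For $a\ge0$, call a point $y$ *outer* for $a$ if $y/z_a\ge1/5$ ($a$ odd) or $y/z_a\ge2/3$ ($a$ even). Otherwise call it *inner*. Starting from $\nu_a=\mu_a$ for $0\le a<R$, split $\nu_a$ into its outer and inner parts, and define recursively

$$\nu_a=\nu_a^{\rm out}+\nu_a^{\rm in},\qquad \nu_{a+R}=\beta^{-1}\nu_a^{\rm in}.$$

For $-5\le a<0$, put $\nu_a^{\rm out}=(1-\beta)\delta_{z_a}$ and $\nu_a^{\rm in}=\beta\mu_{a+R}$, so that the same identities hold.

Let $u_a$ and $T_a$ be the masses of $\nu_a$ and $\nu_a^{\rm in}$, and put $t_a=T_a-\beta$. Then

$$t_a=0\quad(a<0),\qquad u_a=1\quad(a<R),\qquad u_{a+R}-1=t_a/\beta.\tag{8}$$

For $a\ge0$ we have $u_a\le\beta^{-a/R}$, so $\sum_a\epsilon^au_a^2<\infty$. This justifies the rearrangements below.

For a point $y$ of $\mu_k$, let $\bar y=z_a$, where $a$ is the first of $k,k+R,\dots$ for which $y$ is outer. If there is no such $a$, then $y\ge0$ and we put $\bar y=0$. Define

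$$\mathcal E=\sum_k\lambda_k\int(y^p-\bar y^p)_+\,d\mu_k,\qquad
G_i=\begin{cases}\int\big(1-(y/z_i)^p\big)_+\,d\nu_i^{\rm out},& i\text{ odd},\\[3pt] \int\big((y/z_i)^p-\rho^p\big)_+\,d\nu_i^{\rm in},& i\text{ even}.\end{cases}$$

Thus $\mathcal E$ is the extra cost of points with $y>\bar y$, and the $G_i$ record the savings from points with $y<\bar y$. For even $k$, feasibility excludes $y<\bar y=z_k$.

A *pattern* $O$ is a non-empty set of positions in a list $K$. Let $\nu_{K,O}$ be the product measure with factors $\nu_a^{\rm out}$ at positions in $O$, and $\nu_a^{\rm in}$ elsewhere. Then

$$\Lambda(\mu)=\mathcal E+\sum_{i\ge0}\epsilon^i\Big[\operatorname{sgn}(z_i)(u_i-T_i)-G_i+\sum_{K\in\mathcal K_i}\sum_Ow_K\,\nu_{K,O}(\mathcal H)\Big].\tag{9}$$

To verify the cost terms, note from (4) that $\epsilon^a|z_a|^{-p}\nu_a$ is a restriction of $\lambda_k\mu_k$, where $a\ge0$ and $k=a\bmod R$. For the product terms, the part with all coordinates inner is $\beta^{63}=\epsilon^R$ times the corresponding product at stage $i+R$. On iteration, the residual measures decrease to a measure on the non-negative orthant, which gives no mass to $\mathcal H$.

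Write $z(O)=\sum_{a\in O}z_a$, and call $O$ *negative* if $z(O)<0$. The following patterns are *critical*:

- at an even stage $2j$, the two patterns omitting just one own entry, for which $z(O)=\rho\sigma^j$;
- at an odd stage, the full pattern of $(i,i-1,I_i)$, for which $z(O)=0$.

**Lemma 2.3.** Consider stage $i$, and let $j=\lfloor i/2\rfloor$.

(i) Every non-critical pattern has $|z(O)|\ge0.9\sigma^j$. Its sign does not depend on $p$, $m$ or $j$.

(ii) A pattern containing all inputs is negative exactly when it contains both own entries ($i$ even), or no own entry ($i$ odd).

(iii) If a negative pattern omits only one entry, and this is an input $a$, then $z(O)\le-0.9|z_a|$.

*Proof.* For even $i$, let $O$ contain $e\le1$ copies of $i-3$, $l\le60$ copies of $i-2$, and $o\le2$ own entries. By (5),

$$z(O)/\sigma^j=(60e-l)/\sigma+e(1+\rho)-o.$$

For odd $i$, let $O$ contain $e\le4$ copies of $i-5$ and $l\le57$ copies of $i-2$. Then

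$$z(O)/\sigma^j=(l-57e/4)\alpha/\sigma-e(\alpha-1)/4+g,$$

where $g\in\{0,\alpha,2\alpha,-1,\alpha-1\}$ accounts for the entries $i$ and $i-1$.

In both formulas, the first term is either zero or larger than 14 in absolute value, while the remaining terms total at most 4.2 in absolute value. The first term vanishes only if $O$ contains all or none of $I_i$. Inspecting these two cases proves (i) and (ii).

For (iii), we have $z(O)=z(K)-z_a$ with $z(K)/\sigma^j\in\{\rho-1,\alpha+1,0\}$. Omitting an input with $z_a<0$ leaves a positive sum, and every other input has $z_a\ge58\sigma^j$. □

Put $b=10^{-7}$, and take $m$ so large that $\rho\le b/2$. Every entry at stage $i$ has $|z_a|\le1890\sigma^j$, so

$$b\sum_{a\in K}|z_a|\le\sigma^j/10.\tag{10}$$

Define the polynomial

$$\Phi_i=\operatorname{sgn}(z_i)(u_i-T_i)+\sum_{K\in\mathcal K_i}w_K\sum_{O\text{ negative}}\ \prod_{a\in O}(u_a-T_a)\prod_{a\in K\setminus O}T_a.$$

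Let $L_i$ be its first-order Taylor polynomial at the base point $u_a\equiv1$, $T_a\equiv\beta$. If the inputs have $u_a=1$ and $T_a=0$, Lemma 2.3 (ii) gives

$$\Phi_i=\begin{cases}-(u_i-T_i)+\frac{\kappa_0}2(u_i-T_i)^2,& i\text{ even},\\[2pt] (u_i-T_i)+\frac12T_i^2+\kappa_1T_i,& i\text{ odd}.\end{cases}\tag{11}$$

**Lemma 2.4.** There are weights $\kappa_0,\kappa_1=1+O(\epsilon+\beta)$ such that $\sum_{i\ge0}\epsilon^iL_i=\Lambda(\mu^*)$ for every feasible $\mu$.

*Proof.* By (8), the sum is an affine function of $(t_i)_{i\ge0}$. By periodicity, the coefficient of $\epsilon^it_i$ is

$$\sum_{l=i}^{i+5}\epsilon^{l-i}\Big(\frac{\partial\Phi_l}{\partial T_i}+\beta^{62}\frac{\partial\Phi_l}{\partial u_i}\Big),$$

evaluated at the base point. This depends only on the parity of $i$. Setting it to zero gives two linear equations for $(\kappa_0,\kappa_1)$, whose coefficients are fixed polynomials in $(\epsilon,\beta)$. At $\epsilon=\beta=0$ they read $1-\kappa_0=0$ and $\kappa_1-1=0$, by (11). Hence they have a solution of the stated form.

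With these weights, $\sum_i\epsilon^iL_i$ equals the value of $\sum_i\epsilon^i\Phi_i$ at the base point. For $\mu^*$ we have $u_a\equiv1$, $T_a\equiv\beta$ and $\mathcal E=G_i=0$. Its outer points equal $z_a$, and its inner points satisfy $|y|\le\rho|z_a|$. By (10) and Lemma 2.3 (i), a tuple with a non-critical pattern has a sum of the same sign as $z(O)$. A tuple with a critical pattern has non-negative sum. Thus (9) identifies the value as $\Lambda(\mu^*)$. □

Fix these weights. Upward displacements are measured by

$$e_a=\int\frac{(y-z_a)_+}{|z_a|}\,d\nu_a^{\rm out}+\int_{y>b|z_a|}\min\{1,(y/|z_a|)^p\}\,d\nu_a^{\rm in}.$$

**Lemma 2.5.** $\sum_{a\ge-5}\epsilon^ae_a\le5\mathcal E$.

*Proof.* An outer point $y>z_a$ satisfies $(y-z_a)/|z_a|\le(y^p-z_a^p)/|z_a|^p$. The first integrals therefore contribute at most $\mathcal E$.

A point $y$ counted in the second integral for $a$ has $\bar y\le\rho|z_a|\le y/2$. Its total contribution, relative to the measure $\lambda_k\mu_k$, is a sum of terms $\min(y^p,|z_a|^p)$ over indices $a\equiv k\pmod R$ with $|z_a|<y/b$. Since $\rho\le b/2$, this sum is at most $2y^p\le4(y^p-\bar y^p)$. □

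Let $\Gamma_i$ be the bracket in (9) minus $L_i$, and put

$$D_i^2=\sum_{a=i-5}^{i}(u_a-1)^2+\sum_{a=i-5}^{i-1}t_a^2,\qquad E_i=\sum_{a=i-5}^{i-1}e_a.$$

The next lemma is the main estimate. It bounds any gain at stage $i$ by a small part of its own displacement cost, plus deviations at earlier stages.

**Lemma 2.6.** For $p$ large and $m\ge m_0(p)$, every stage satisfies

$$\Gamma_i\ge\tfrac14t_i^2-\tfrac1{10}e_i-C5^p(D_i^2+E_i).$$

*Proof.* If $D_i>10^{-3}$, then $u_i$, $G_i$, $|t_i|$ and $|L_i|$ are all at most $CD_i$. The product terms in (9) are non-negative, so the bound follows.

Assume now that $D_i\le10^{-3}$ and $\beta\le10^{-3}$. All masses at this stage are at most 2, and the product of the outer masses of the inputs of any list is at least $0.8$. We have

$$\Gamma_i\ge(\Phi_i-L_i)-U_i-V_i,\tag{12}$$

where

$$U_i=\sum_{K,\ O\text{ negative}}w_K\nu_{K,O}(\mathcal H^c),\qquad V_i=G_i-\sum_{K,\ O\text{ critical}}w_K\nu_{K,O}(\mathcal H).$$

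*Step 1: the Taylor remainder.* The polynomial $\Phi_i$ has degree at most two in $T_i$. By (11), the coefficient of $t_i^2$ in its expansion at the base point is $\frac12+O(\epsilon+\beta)$. Every other monomial of the remainder is at most $CD_i(D_i+|t_i|)$ in absolute value. Hence

$$\Phi_i-L_i\ge\tfrac13t_i^2-CD_i^2.$$

*Step 2: the bound on $U_i$.* We distinguish three kinds of coordinates.

- An outer coordinate is *raised* if $y>z_a+b|z_a|$. Such points have mass at most $e_a/b$.
- An inner coordinate is *lifted* if $y>b|z_a|$. Their mass $h_a$ is at most $\min(T_a,b^{-p}e_a)$.
- An inner coordinate is *far* if $y>|z_a|/5$. Such points have mass at most $5^pe_a$.

We claim that a tuple with a negative pattern lies in $\mathcal H$ unless one of the following occurs:

(a) an input is raised or far;

(b) an own coordinate is raised and some input is inner;

(c) one coordinate is lifted and another is inner, and at least one of the two is an input.

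Suppose that none occurs. If all inputs are outer, then by (5), (10) and Lemma 2.3 (ii), the sum divided by $\sigma^j$ is at most

$$1+\rho+0.1-\tfrac43,\qquad 1-\alpha+0.1+\tfrac25\alpha,\qquad -\alpha+0.1+\tfrac15\alpha$$

for the three types of list respectively. Each is negative.

If some input is inner, then no coordinate is raised. If none is lifted, the sum is at most $z(O)+\sigma^j/10<0$. Otherwise the lifted coordinate is the only inner one, and is an input $a$ that is not far. Lemma 2.3 (iii) then bounds the sum by $-0.7|z_a|+\sigma^j/10<0$. This proves the claim.

Case (a) has mass at most $C5^pE_i$.

Case (b) has mass at most $C\sum_{a<i}h'T_a$, where $h'\le\min(2,e_i/b)$ is the raised own mass and $a$ runs over the inputs. For $0<\theta<1$,

$$h'T_a\le\beta h'+\theta h'^2+t_a^2/\theta\le C(\beta+\theta)e_i+D_i^2/\theta.$$

Case (c) has mass at most $C\sum h_aT_{a'}$, summed over pairs of indices $(a,a')\ne(i,i)$ of the stage. Since $h_a\le T_a=\beta+t_a$,

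$$h_aT_{a'}\le\beta h_a+h_a|t_{a'}|,\qquad h_a^2\le2\beta h_a+t_a^2.$$

Apply $xy\le\theta x^2+y^2/\theta$ to $h_a|t_{a'}|$, taking $x$ to be the own factor if there is one. Together the three cases give

$$U_i\le C\theta(t_i^2+e_i)+C\theta^{-1}\big[D_i^2+\beta b^{-p}(e_i+E_i)\big]+C5^pE_i.$$

Take $\theta$ to be a small absolute constant, and then take $m$ large. This yields

$$U_i\le\tfrac1{24}(t_i^2+e_i)+C5^p(D_i^2+E_i).$$

*Step 3: the bound on $V_i$.* Fix a point $y$ at which the integrand $g$ of $G_i$ is positive. Put $s=1-y/z_i$ for odd $i$, and $s=y/z_i-\rho$ for even $i$. In both cases $0<s<1$.

Place $y$ in a critical pattern, in the own position for odd $i$ and in the omitted position for even $i$. The other 62 coordinates $y_a$ are outer, and the total sum is

$$\sum_a(y_a-z_a)-s|z_i|.$$

Let $M$ be the product mass of these 62 coordinates, and $M'$ the mass on which the sum is negative. By (10), a non-negative sum requires $y_a-z_a\ge bs|z_a|$ for some $a$. Markov's inequality gives

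$$M-M'\le CE_i/s\quad(i\text{ odd}),\qquad M-M'\le C(e_i+E_i)/s\quad(i\text{ even}).$$

The critical patterns have total weight $\kappa=\kappa_{i\bmod2}$. Hence $V_i$ is at most the integral of $g-\kappa M'$ over the points with $g>0$.

For odd $i$, we have $g\le\min(ps,1-5^{-p})$ and $M\ge0.8$. Also

$$\kappa M\ge1-C(\epsilon+\beta+D_i)\ge1-\tfrac125^{-p}-CD_i.$$

Therefore

$$g-\kappa M'\le g(1-M'/M)+(g-\kappa M)_+\le CpE_i+\big(CD_i-\tfrac125^{-p}\big)_+\le C5^p(E_i+D_i^2).$$

For even $i$, we have $g\le\theta_ps$, where $\theta_p=p(2/3)^{p-1}$. Thus $\kappa\ge4g$ for large $p$. If $M<1/4$, then $u_i-T_i<0.32$ and so $t_i>1/2$. Therefore

$$g-\kappa M'\le g(1-4M)+4g(M-M')\le C\theta_p(t_i^2+e_i+E_i).$$

Since $\theta_p\to0$, in both cases

$$V_i\le\tfrac1{24}(t_i^2+e_i)+C5^p(D_i^2+E_i).$$

Substituting the three steps in (12) completes the proof. □

#### Proof of Theorem 2.2

By (9) and Lemma 2.4,

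$$\Lambda(\mu)-\Lambda(\mu^*)=\mathcal E+\sum_i\epsilon^i\Gamma_i.$$

By (8) and Lemma 2.5,

$$\sum_i\epsilon^iD_i^2\le(5\epsilon+6\beta^{61})\sum_i\epsilon^it_i^2,\qquad \sum_i\epsilon^iE_i\le25\epsilon\,\mathcal E.$$

We can make $5^p(\epsilon+\beta)$ arbitrarily small by choosing $p$ and then $m$. Lemmas 2.5 and 2.6 then give

$$\Lambda(\mu)-\Lambda(\mu^*)\ge\tfrac14\mathcal E+\tfrac18\sum_i\epsilon^it_i^2.$$

So $\mu^*$ is a minimizer.

Suppose $\Lambda(\mu)=\Lambda(\mu^*)$. Then $\mathcal E$ and all $t_i$, $e_i$, $D_i$ vanish. Hence $\Phi_i=L_i$, $U_i=0$, and $M'=M$ in Step 3. In that step $\kappa M>g$, so (12) gives $\Gamma_i\ge0$, with strict inequality if $G_i>0$. Thus every $G_i$ is zero, and $y=\bar y$ almost everywhere. Since every $t_i$ is zero, $\mu=\mu^*$. □

#### Proof of Theorem 2.1

We place the measures of the program near distinct points of $[0,1]$, and use power moments to observe them on a small scale $\eta$.

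*Step 1: a perturbed program.* For $A,\omega>0$ and $\tau\in\mathbb R$, let

$$\Lambda'(\mu)=\Lambda(\mu)+A\sum_k\mu_k(-\infty,\ell_k)+\omega\,\mu_1(-\infty,\tau).$$

This has the form (2), with measures $\gamma_J'$ whose moments are polynomials in $(A,\omega,\tau)$. Each $\gamma'_J$ has at most $Q$ atoms, for some $Q\ge1$ independent of these parameters.

Let $\mathcal M$ be the weakly compact set of tuples $\mu$, feasible or not, with $\langle\mu_k,y^{p+1}\rangle\le3^{p+1}$ for all $k$. Both $\Lambda$ and $\Lambda'$ are bounded and lower semicontinuous on $\mathcal M$.

*Step 2: sites.* Put $B=2(N+1)^R$. Introduce:

- a neutral site with label $0$;
- a site for each $k$, with label $(N+1)^k$;
- a site for each $J$, with label $B-\sum_{k\in J}(N+1)^k$.

If the labels of $N$ sites sum to $B$, then exactly one of the sites is of the third kind, say $J$. By uniqueness of expansions in base $N+1$, the others consist of the multiset $J$ and neutral sites. Let $n_J$ be the number of such ordered $N$-tuples. It is positive because $N\ge64$.

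Give site $s$ the center $\zeta_s=(\text{label}+1)/(B+2)\in(0,1)$, and put $r=(B/N+1)/(B+2)$. For points $X_i=\zeta_{s_i}+\eta y_i$, the event $S_N<r$ reads

$$\frac{\text{sum of labels}-B}{B+2}+\eta\sum_iy_i<0.\tag{13}$$

Assign to the three kinds of sites the measures $\xi_s=\delta_0$, $\mu_k$ and $\gamma_J'/n_J$. Let $Z$ be their total mass. Let $Z_0$ be the total product mass of the $N$-tuples of sites with label sum below $B$. Both are polynomials in $(A,\omega)$ and do not depend on $\mu$.

*Step 3: local moments.* Fix an even integer $q>\max(2Q,p+1)$. By Hermite interpolation there are polynomials $\chi_s$ with

$$\chi_s(x)=\mathbb I\{s=s'\}+O(|x-\zeta_{s'}|^q)\quad\text{at every center }\zeta_{s'}.$$

For $0\le l<q$, put

$$\phi_{s,l}(x)=Z\chi_s(x)\Big(\frac{x-\zeta_s}\eta\Big)^l,\qquad \psi(x)=Z\eta^{-q}\prod_s(x-\zeta_s)^q.$$

Their degrees are at most $n_0:=q(1+\text{number of sites})$, which does not depend on $N$.

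Given a law $\pi$, split $Z\pi$ according to the nearest center, and rescale each piece by $y=(x-\zeta_s)/\eta$. Call the resulting measures $\pi_s$. On the cell of $\zeta_{s'}$, the function $\phi_{s,l}$ differs from $Z\,\mathbb I\{s=s'\}y^l$ by $O(Z\eta^{-l}|x-\zeta_{s'}|^q)=O(\eta\psi)$. Hence

$$\langle\pi,\phi_{s,l}\rangle=\langle\pi_s,y^l\rangle+O(\eta\langle\pi,\psi\rangle),\tag{14}$$

uniformly in $\pi$ and $\eta\le1$.

Let $\mathcal C_\eta$ be the set of laws whose first $n$ moments satisfy (A1) and the following conditions:

- $\langle\pi,\psi\rangle\le\eta^{-1/2}$;
- $|\langle\pi,\phi_{s,l}\rangle-\langle\xi_s,y^l\rangle|\le\eta^{1/2}$ for $l\le2Q$, at the neutral site and at each site $J$;
- $|\langle\pi,\phi_{k,0}\rangle-1|\le\eta^{1/2}$ and $\langle\pi,\phi_{k,p+1}\rangle\le3^{p+1}$, at each site $k$.

Define

$$v(\eta,A,\omega,\tau)=\inf_{\pi\in\mathcal C_\eta}\Big[\sum_k\lambda_k\langle\pi,\phi_{k,p}\rangle+Z^N\mathsf P_\pi\{S_N<r\}-Z_0\Big].$$

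The constraints and the first term are semialgebraic in the moment vector $c$ and the parameters. For fixed $c$, the minimum of $\mathsf P_\pi\{S_N<r\}$ is $1-W_{N,n}(r,c)$. Thus $v$ is definable from $W_{N,n}(r,\cdot)$.

*Step 4: the limit $\eta\downarrow0$.* Let $F(\tau)=\mu_1^*(-\infty,\tau)$. We claim that

$$\min_{\mathcal M}\Lambda'\le\liminf_{\eta\downarrow0}v\le\Lambda(\mu^*)+\omega F(\tau).\tag{15}$$

For the upper bound, take $\mu=\mu^*$. Let $Z\pi$ be the sum of the images of the $\xi_s$ under $y\mapsto\zeta_s+\eta y$. For small $\eta$ this defines a law on $[0,1]$, and $\langle\pi,\psi\rangle$ stays bounded. Its support is infinite, so no non-zero polynomial vanishes on it, and therefore (A1) holds. By (14), $\pi\in\mathcal C_\eta$ for small $\eta$. By (13) and (14), its objective tends to $\Lambda'(\mu^*)=\Lambda(\mu^*)+\omega F(\tau)$.

For the lower bound, take any $\pi\in\mathcal C_\eta$ along a sequence $\eta\downarrow0$. The errors in (14) tend to zero. Along a subsequence, the measures $(\pi_k)$ converge weakly to some $\mu\in\mathcal M$. Their $p$th moments also converge, because their moments of order $p+1$ are bounded.

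At every other site, the moments of $\pi_s$ up to order $2Q$ converge to those of $\xi_s$. This forces $\pi_s\to\xi_s$ weakly. Indeed, the square of the polynomial whose roots are the atoms of $\xi_s$ identifies the support of any limit, and the lower moments identify its masses.

By tightness and (13), the tuples with label sum below $B$ contribute $Z_0+o(1)$ to $Z^N\mathsf P_\pi\{S_N<r\}$. Since $\mathcal H$ is open, those with label sum $B$ contribute at least

$$\sum_J\Big(\gamma_J'\otimes\bigotimes_{k\in J}\mu_k\Big)(\mathcal H)-o(1).$$

The limit inferior of the objective is thus at least $\Lambda'(\mu)$, which proves (15).

*Step 5: recovering the atoms.* The function $V(\omega,\tau)=\liminf_{A\to\infty}\liminf_{\eta\downarrow0}v$ is definable. By (15), the minimizers of $\Lambda'$ on $\mathcal M$ put mass $O(1/A)$ below the points $\ell_k$. Letting $A\to\infty$, compactness gives a feasible $\mu^\omega\in\mathcal M$ with

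$$\Lambda(\mu^\omega)+\omega\mu_1^\omega(-\infty,\tau)\le V(\omega,\tau)\le\Lambda(\mu^*)+\omega F(\tau).$$

Uniqueness of $\mu^*$ and lower semicontinuity imply that $\mu^\omega\to\mu^*$ as $\omega\downarrow0$. Hence $\liminf_{\omega\downarrow0}\mu_1^\omega(-\infty,\tau)\ge F(\tau)$. Since also $\Lambda(\mu^\omega)\ge\Lambda(\mu^*)$,

$$F(\tau)=\lim_{\omega\downarrow0}\frac{V(\omega,\tau)-\Lambda(\mu^*)}\omega.$$

So $F$ is definable, and so is its set of discontinuities. □

#### Proof of Theorem 1.2

Fix $p$ as in Theorem 2.2. For $m\ge m_0$, the atoms of $\mu_1^*$ are $\{\alpha\rho^l:l\ge0\}$, and their ratios form the group $\rho^{\mathbb Z}$. By Theorem 2.1, this group is definable from $W_{N,n}(r,\cdot)$ for some rational $r$, whenever $N\ge64$ and $n\ge n_0(m)$.

*Proof of (i).* Suppose that for some $k$, every $c$ satisfying (A1) admits an extremal distribution with at most $k$ points of support. For such laws, the moments and the tail probability are semialgebraic functions of the locations and masses. By the Tarski–Seidenberg theorem, $W_{N,n}(r,\cdot)$ is then semialgebraic, and every subset of $\mathbb R$ definable from it is a finite union of points and intervals. The set $\rho^{\mathbb Z}$ is not of this form.

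*Proof of (ii).* We use Hieronymi's theorem [11, Theorem 1.3]: if $x,y>0$ and $\log_xy$ is irrational, then $\mathbb Z$ is definable in $(\mathbb R,+,\cdot,x^{\mathbb Z},y^{\mathbb Z})$. It therefore suffices to find $m_1>m_0$ for which $\log\sigma_{m_1}/\log\sigma_{m_0}$ is irrational. We then take $n_0=\max(n_0(m_0),n_0(m_1))$.

Let $h$ be the absolute logarithmic Weil height; the facts used about it are in [13, Chapter 1]. By (3), $\sigma_m$ is a root of an integer polynomial whose coefficients have absolute sum at most 3600. This sum bounds the Mahler measure, so

$$\deg(\sigma_m)\,h(\sigma_m)\le\log3600.$$

Suppose that $\sigma_m=\sigma_{m_0}^{q_m}$ with $q_m$ rational for all $m>m_0$. By (4), $q_m>1/2$. Hence $h(\sigma_m)\ge h(\sigma_{m_0})/2$, which is positive because $\sigma_{m_0}$ is not a root of unity. The $\sigma_m$ then have bounded degree and bounded height, so Northcott's theorem allows only finitely many of them. But (3) shows that $\sigma_m$ is strictly increasing in $m$. This contradiction proves that $\mathbb Z$ is definable.

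The real constants in the defining formula can be removed. The set $\mathbb Z$ is the only subset of $\mathbb R$ that contains $0$, is invariant under $x\mapsto x\pm1$, and is disjoint from $(0,1)$. These are first-order conditions on the constants, so we may quantify over them. Every sentence of arithmetic thus translates effectively into a sentence about $W_{N,n}$, and the theory is undecidable. Finally, an o-minimal structure cannot define $\mathbb Z$. □

## 3 Conclusions & Future Directions

The discreteness of extremal distributions established in [1] belongs to the large-deviations limit. For the exact tail probability, no bound on the number of atoms in terms of $N$ and $n$ holds in general, even for power moments on an interval. The obstruction comes from requiring the summands to have the same law, since without that requirement the problem is semialgebraic.

Several questions remain.

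(a) The constant $n_0$ is very large, and the value 64 is an artifact of the construction. Does Theorem 1.2 hold for $N=3$? What happens when only the mean and variance are given?

(b) For power moments we have proved that supports are unbounded as $c$ varies. Is there a single vector $c$ that forces infinite support, as in Theorem 1.3?

(c) The undecidable sentences obtained here use several quantifiers. Is it already undecidable whether $W_{N,n}$ is bounded above by a given polynomial with rational coefficients?
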